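# A short proof of quasi-optimality for hierarchical training of neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feischl, Rieder, and Zehetgruber showed that growing a neural network by small, greedily chosen blocks gives a quasi-optimal rate, $\text{loss}\lesssim \#\text{parameters}^{-s}$. We derive their theorem from one Cauchy–Schwarz estimate, one telescoping sum, and a one-step induction, and we recover their rate and their explicit constants. The argument also removes the restriction $\kappa>(\sqrt5-1)/2$ on the reduction parameter of the algorithm.

## 1. Introduction

Approximation theory often provides a small network that fits given data, but no way to find it. Adaptive finite element methods overcome the analogous difficulty for meshes: they match the best possible rate without knowing it [8]. Feischl, Rieder, and Zehetgruber [4] proved a guarantee of this kind for network training. Their algorithm appends small blocks until the loss has dropped by a factor $\kappa$, retrains, and repeats. Suppose that, at every stage, the loss could be brought down to $\varepsilon$ by a stable correction whose size is $O(\varepsilon^{-\beta})$ plus $\delta$ times the current size. Their main result [4, Theorem 3.10] then gives loss $O(N^{-1/\widetilde\beta})$ with $N$ parameters, where $\widetilde\beta\ge\beta$ is explicit and equals $\beta$ for small $\delta$.

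The proof in [4] shows that adding the correction would still *reduce the loss* at every iterate of the inner loop. This needs a bound on how far the iterates drift, which is the source of the condition $\kappa>(\sqrt5-1)/2$. Loss reduction is then converted into correlation, correlation into a contraction factor, and the contraction factor into a step count. These steps occupy Lemmas 2.3, 3.7, 3.8 and Theorem 3.9 of [4].

This note avoids the detour. The correction only has to stay *correlated with the residual*, and this follows directly from the optimal scaling of the added blocks. Each block therefore removes a fixed amount of loss. Since the loss cannot become negative, there are only few blocks.

### 1.1. Contributions of this work

- We prove the main theorem of [4] (Theorem 3.3) from a single short lemma (Lemma 3.2). No external result is used.
- The proof covers all $0<\kappa<1$. For $\beta>1$, small $\kappa$ gives the full rate $1/\beta$ even if $\delta$ is large (Corollary 3.5).
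- The statement printed in [4] differs from its proof in two details: it omits the size of the initial network, and it places the hypothesis before the retraining step. We follow the proof in both, and show that the printed statement is false otherwise (Remark 3.4 and Section 4).

### 1.2. Other approaches and related work

We know of no earlier proof of the theorem besides the one in [4]. From that proof we keep the dyadic choice of the comparison network and the resulting recursion for the network size.

The correlation estimate we use is a standard device of greedy approximation. For the orthogonal greedy algorithm, it goes back to DeVore and Temlyakov [3]. Barron, Cohen, Dahmen, and DeVore [1, (2.33)] use it with an inexact comparison element, as we do. Petrova [6] observed that rescaling the approximant supplies all the orthogonality that is needed.

Closest to our argument is the work of Dereventsov and Temlyakov [2]. They treat algorithms with greedy selection, error reduction, and biorthogonality, which correspond to Step (2a), (O3), and (O2) below. Their Theorem 5.2 gives a bound of the same type as Lemma 3.2, using a modulus of smoothness and a nonlinear recursion. Our contribution is to recognize this structure in the algorithm of [4], and to note that a plain sum suffices when the loss only has to drop by a fixed factor.

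Assumption 3.1 resembles a dual form of the Nikol'skii-type inequality in [5]. The outer loop can be viewed as a restart scheme, as studied for convex optimization in [7].

## 2. Notation and Definitions

The setting is that of [4]. An architecture $\chi$ lists the layer widths of a scalar feed-forward network with (leaky) ReLU activation. We write $\mathfrak W(\chi)$ for its set of weights, $\mathcal R(\mathcal W)$ for the function realized by $\mathcal W\in\mathfrak W(\chi)$, and $\mathcal R(\chi)$ for the set of these functions. The number of trainable parameters is $\#\mathcal W=\#\chi$.

Placing two networks side by side gives a network $\mathcal W\oplus\mathcal W'$ with

$$
\mathcal R(\mathcal W\oplus\mathcal W')=\mathcal R(\mathcal W)+\mathcal R(\mathcal W'),
\qquad
\#(\mathcal W\oplus\mathcal W')\le\#\mathcal W+\#\mathcal W'.
$$

With several hidden layers, the zero blocks between the two summands are not counted. This is the count used in [4, proof of Theorem 3.9].

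### 2.1. Loss function and training data

Fix data points $x_1,\dots,x_n$, responses $\boldsymbol y\in\mathbb R^n$, and a linear operator $H$ on realizations. Let $\cdot$ be a positive semidefinite symmetric bilinear form on $\mathbb R^n$, with seminorm $|\cdot|$. Writing $\mathbf HF:=((HF)(x_i))_{i=1}^n$, we define

$$
\mathcal L(F):=|\boldsymbol y-\mathbf HF|^2,\qquad \mathcal L(\mathcal W):=\mathcal L(\mathcal R(\mathcal W)).
$$

New blocks have a fixed architecture $\chi^\star$. The best correlation of $\boldsymbol z\in\mathbb R^n$ with one block is

$$
|\boldsymbol z|_\star:=\max\big\{\boldsymbol z\cdot\mathbf H\mathcal R(\mathcal W)\;:\;\mathcal W\in\mathfrak W(\chi^\star),\ |\mathbf H\mathcal R(\mathcal W)|\le1\big\}\ge0. \tag{2.1}
$$

As in [4], the maximum is assumed to be attained.

### 2.2. Hierarchical algorithm and optimizer

**Algorithm 2.1** ([4]). The input consists of weights $\mathcal W_0$, the architecture $\chi^\star$, and $0<\kappa<1$. For $\ell=0,1,2,\dots$:

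- **(1)** Apply the optimizer to all parameters of $\mathcal W_\ell$, and call the result $\mathcal W_{\ell,0}$.
- **(2)** For $j=0,1,2,\dots$, with the residual $\boldsymbol r_j:=\boldsymbol y-\mathbf H\mathcal R(\mathcal W_{\ell,j})$:
  - **(a)** Find a maximizer $\mathcal W^\star$ in (2.1) for $\boldsymbol z=\boldsymbol r_j$.
  - **(b)** Form $\mathcal W_{\ell,j}\oplus\mathcal W^\star$.
  - **(c)** Apply the optimizer with $\mathcal W_{\ell,0}$ frozen, and call the result $\mathcal W_{\ell,j+1}$.
  - **(d)** If $\mathcal L(\mathcal W_{\ell,j+1})\le\kappa\mathcal L(\mathcal W_{\ell,0})$, put $\mathcal W_{\ell+1}:=\mathcal W_{\ell,j+1}$ and leave Step (2).

The optimizer preserves the number of parameters and has the following properties.

**(O1)** Step (1) does not increase the loss.

**(O2)** The part added to $\mathcal W_{\ell,0}$ is optimally scaled: the function $\alpha\mapsto|\boldsymbol r_0-\alpha(\boldsymbol r_0-\boldsymbol r_j)|^2$ is stationary at $\alpha=1$. Equivalently,

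$$
\boldsymbol r_j\cdot\boldsymbol r_0=|\boldsymbol r_j|^2 .
$$

**(O3)** Step (2c) does at least as well as a line search along the new block:

$$
|\boldsymbol r_{j+1}|\le|\boldsymbol r_j-\alpha\mathbf H\mathcal R(\mathcal W^\star)|\qquad\text{for all }\alpha\ge0 .
$$

Properties (O1) and (O2) are listed in [4, Section 2.2]. Property (O3) is invoked in [4, proof of Theorem 3.9] as part of minimality under scaling. A line search followed by a rescaling achieves both (O2) and (O3).

## 3. Quasi-optimal hierarchical training

The comparison networks are subject to the following stability hypothesis, with a constant $L>0$.

**Assumption 3.1.** The network $G\in\mathcal R(\chi)$ satisfies

$$
\boldsymbol z\cdot\mathbf HG\le L\sqrt{\#\chi/\#\chi^\star}\;|\mathbf HG|\,|\boldsymbol z|_\star\qquad\text{for all }\boldsymbol z\in\mathbb R^n .
$$

This is [4, Assumption 3.1] with the denominators cleared. There, one asks that whenever $\boldsymbol z$ has cosine at least $\gamma>0$ with $\mathbf HG$, it has cosine at least $\gamma/(L\sqrt{\#\chi/\#\chi^\star})$ with some block.

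### 3.1. The cost of Step (2)

**Lemma 3.2.** *Let $\mathcal L(\mathcal W_{\ell,0})>0$. Suppose that $G\in\mathcal R(\chi)$ satisfies Assumption 3.1 and $\mathcal L(\mathcal R(\mathcal W_{\ell,0})+G)\le\frac{\kappa}{16}\mathcal L(\mathcal W_{\ell,0})$. Then Step (2) terminates, and*

$$
\#\mathcal W_{\ell+1}\le\#\mathcal W_\ell+A\,\#\chi,\qquad A:=3L^2/\kappa^2 .
$$

*Proof.* Put $\boldsymbol g:=\mathbf HG$ and $m:=L^2\#\chi/\#\chi^\star$. Every pass $j$ of the loop starts with $|\boldsymbol r_j|^2>\kappa|\boldsymbol r_0|^2$. Hence the hypothesis gives $|\boldsymbol r_0-\boldsymbol g|\le\frac14|\boldsymbol r_j|$, and also $|\boldsymbol g|\le\frac54|\boldsymbol r_0|$. By (O2), Cauchy–Schwarz, and Assumption 3.1,

$$
\tfrac34|\boldsymbol r_j|^2
\le\boldsymbol r_j\cdot\boldsymbol r_0-\boldsymbol r_j\cdot(\boldsymbol r_0-\boldsymbol g)
=\boldsymbol r_j\cdot\boldsymbol g
\le\tfrac54\sqrt m\,|\boldsymbol r_0|\,|\boldsymbol r_j|_\star .
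$$

Taking $\alpha=|\boldsymbol r_j|_\star$ in (O3) and using $(3/5)^2\ge1/3$, we obtain

$$
|\boldsymbol r_j|^2-|\boldsymbol r_{j+1}|^2\ \ge\ |\boldsymbol r_j|_\star^2\ \ge\ \frac{|\boldsymbol r_j|^4}{3m|\boldsymbol r_0|^2}\ \ge\ \frac{\kappa^2}{3m}|\boldsymbol r_0|^2 . \tag{3.1}
$$

The left-hand sides sum to at most $|\boldsymbol r_0|^2$. So there are at most $3m/\kappa^2$ passes, and each adds at most $\#\chi^\star$ parameters. ∎

### 3.2. The rate of convergence

Part (i) of the next theorem is the estimate that the argument produces. Part (ii) is the main theorem of [4], which follows by comparing constants.

**Theorem 3.3.** *Let $\beta,C_{\rm opt},L>0$, $\delta\ge0$, and $\mathcal L(\mathcal W_0)>0$. Suppose that for every stage $\ell$ reached by Algorithm 2.1 and every $k\in\mathbb N$, some $G_{k,\ell}\in\mathcal R(\chi_{k,\ell})$ satisfies Assumption 3.1 and*

$$
\mathcal L(\mathcal R(\mathcal W_{\ell,0})+G_{k,\ell})\le2^{-k}\mathcal L(\mathcal W_0),
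\qquad
\#\chi_{k,\ell}\le C_{\rm opt}2^{\beta k}+\delta\,\#\mathcal W_\ell . \tag{3.2}
$$

*Then every inner loop terminates, and the following holds for all $\ell\ge0$.*

*(i) If $b\ge\beta$ and $q:=\kappa^b(1+A\delta)<1$, then*

$$
\#\mathcal W_\ell\Big(\frac{\mathcal L(\mathcal W_\ell)}{\mathcal L(\mathcal W_0)}\Big)^{b}
\le\max\Big\{\#\mathcal W_0,\ \frac{32^\beta AC_{\rm opt}}{1-q}\Big\}. \tag{3.3}
$$

*(ii) Let $\kappa>(\sqrt5-1)/2$, and define as in [4]*

$$
\mu:=(\kappa-\sqrt{1-\kappa})^2,\quad
C_{\rm desc}:=1+\frac{8L^2|\log\kappa|}{(1-\kappa)^2},\quad
\widetilde\beta:=\max\Big\{\beta,\frac{\log(1+LC_{\rm desc}\delta)+\delta}{|\log\kappa|}\Big\}.
$$

*There is a constant $C_{\kappa,\delta,\beta}$, depending only on $\kappa,\delta,\beta$, such that*

$$
\mathcal L(\mathcal W_\ell)\le\max\big\{M,(\#\mathcal W_0)^{1/\widetilde\beta}\big\}\,\mathcal L(\mathcal W_0)\,(\#\mathcal W_\ell)^{-1/\widetilde\beta}, \tag{3.4}
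$$

*where $M:=(LC_{\rm desc}C_{\rm opt})^{1/\beta}(2/\mu)\,C_{\kappa,\delta,\beta}$.*

*Proof.* (i) Denote the left-hand side of (3.3) by $u_\ell$. Since $u_0=\#\mathcal W_0$, the claim follows by induction once we show that stage $\ell$ terminates with

$$
u_{\ell+1}\le q\,u_\ell+32^\beta AC_{\rm opt}. \tag{3.5}
$$

Put $t:=\kappa\mathcal L(\mathcal W_{\ell,0})/\mathcal L(\mathcal W_0)$. By (O1) and the stopping rule of the earlier stages, $t\le\kappa\mathcal L(\mathcal W_\ell)/\mathcal L(\mathcal W_0)<1$. If $t=0$, then (O3) ends the loop after one pass, and $u_{\ell+1}=0$.

Otherwise, choose $k$ with $16/t\le2^k<32/t$. Lemma 3.2 applies to $G_{k,\ell}$ and gives

$$
\#\mathcal W_{\ell+1}\le(1+A\delta)\,\#\mathcal W_\ell+AC_{\rm opt}(32/t)^\beta .
$$

Multiply by $t^b$. The stopping rule gives $u_{\ell+1}\le t^b\#\mathcal W_{\ell+1}$. Together with $t^b\#\mathcal W_\ell\le\kappa^bu_\ell$ and $t^{b-\beta}\le1$, this proves (3.5).

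(ii) In this range, $\kappa^2>3/8$ and $|\log\kappa|\ge1-\kappa\ge2(1-\kappa)^2$. Therefore

$$
A\le8L^2\le L(1+16L^2)\le LC_{\rm desc}.
$$

For $b=\widetilde\beta$ this yields $q\le q_0<1$, where $q_0:=e^{-\delta}$ if $\delta>0$ and $q_0:=\kappa^\beta$ if $\delta=0$. Set $C_{\kappa,\delta,\beta}:=32(1-q_0)^{-1/\beta}$. Since $0<\mu<1$, the second entry of the maximum in (3.3) is at most $M^\beta\le\max\{1,M^{\widetilde\beta}\}$. As $\#\mathcal W_0\ge1$, taking $\widetilde\beta$-th roots gives (3.4). ∎

**Remark 3.4.** Part (ii) departs from the wording of [4, Theorem 3.10] in two places. Neither change can be avoided.

- The printed bound has $M$ in place of the maximum. For $\ell=0$, it reads $(\#\mathcal W_0)^{1/\widetilde\beta}\le M$. Thus (3.4) is exactly the printed bound whenever the latter holds at $\ell=0$. It can fail there: let $\mathcal W_0$ be an arbitrarily large zero network, and let $\boldsymbol y$ be generated by one block. The proof in [4] also carries a factor $\#\mathcal W_0$.
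- The printed hypothesis has $\mathcal R(\mathcal W_\ell)$ in place of $\mathcal R(\mathcal W_{\ell,0})$. The proof in [4] uses it at $\mathcal W_{\ell,0}$, through Theorem 3.9 of that paper. The two versions agree if Step (1) leaves the realization unchanged. In general the printed one is insufficient, as Proposition 4.1 shows.

The proof of the main theorem is now complete, and nothing below is needed for it.

### 3.3. Small reduction parameters

For small $\kappa$, it pays to replace the last estimate in (3.1) by the classical recursion of [3].

**Corollary 3.5.** *Lemma 3.2 and Theorem 3.3(i) also hold with $A=3L^2/\kappa$. In particular, under the hypotheses of Theorem 3.3,*

$$
\mathcal L(\mathcal W_\ell)\lesssim(\#\mathcal W_\ell)^{-1/b}
\qquad\text{whenever}\quad b\ge\beta,\quad b>1,\quad \kappa^{b-1}(1+3L^2\delta)\le1 .
$$

*Proof.* By (3.1), the numbers $a_j:=|\boldsymbol r_j|^2/(3m|\boldsymbol r_0|^2)$ satisfy $0\le a_{j+1}\le a_j(1-a_j)$. Hence $a_0\le1$, and $1/a_{j+1}\ge1/a_j+1$ as long as $a_{j+1}>0$. Every executed pass $j$ thus satisfies $j+1\le1/a_j<3m/\kappa$, which gives the new value of $A$. The proof of Theorem 3.3(i) is unchanged, and now $q=\kappa^{b-1}(\kappa+3L^2\delta)<1$ under the stated condition. ∎

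**Remark 3.6.** The case $\delta=1$ arises when one assumes approximation rates only for the data themselves [4, Corollary 3.11]. If $L\ge1$, then $\widetilde\beta\ge(1+\log18)/|\log\kappa|>8$ for every $\kappa$ allowed in [4]. Corollary 3.5 instead permits the exponent $\beta$ if $\beta>1$, and any exponent above $1$ otherwise. Its hypotheses refer to the run with the chosen $\kappa$.

## 4. A counterexample

The following example shows why (3.2) has to be imposed after Step (1).

**Proposition 4.1.** *Let $1/2<\kappa<1$. There is $c>0$ such that, for every $J\ge2$, some training problem admits a run of Algorithm 2.1 satisfying (O1)–(O3) with*

$$
\#\mathcal W_0=7,\qquad\mathcal L(\mathcal W_0)=1,\qquad\#\mathcal W_1\ge J,\qquad\mathcal L(\mathcal W_1)=c .
$$

*Moreover, if $\mathcal W_{\ell,0}$ is replaced by $\mathcal W_\ell$ in (3.2), this run satisfies the hypotheses of Theorem 3.3 with $L=1$, $C_{\rm opt}=4$, $\delta=0$, and any $\beta>0$.*

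*Proof.* Fix $0<\sigma<\arccos\sqrt\kappa$ and put $c:=\sin^2\sigma<\kappa$. Let $\theta_j:=(2^j-1)\varepsilon$, with $\varepsilon>0$ so small that $\sigma+\theta_J<\arccos\sqrt\kappa$.

Take the ReLU activation $\phi$, $H=\mathrm{id}$, the data points $-1,0,1$, and $\chi^\star=(1,1,1)$, so that $\#\chi^\star=4$. Identify $\boldsymbol z\in\mathbb R^3$ with its image

$$
\big(z_3-z_1,\ (z_1-2z_2+z_3)\tan\varepsilon\big)\in\mathbb R^2,
$$

and let $|\boldsymbol z|$ be the Euclidean norm of this image. One-neuron networks are monotone, so they lie in the double cone $K$ of half-angle $\varepsilon$ about the first axis. The multiples of $\phi(\pm x+s)$ with $0\le s\le1$ fill $K$. Networks with two or more neurons therefore fill the plane.

Let $\boldsymbol y=(\sin\sigma,\cos\sigma)$, and let $\mathcal W_0$ have two neurons and residual $(1,0)$. Let Step (1) return the zero network, which has the same loss. Then $\boldsymbol r_0=\boldsymbol y$. We let Step (2c) produce

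$$
\boldsymbol r_j=\cos(\sigma+\theta_j)\,(-\sin\theta_j,\cos\theta_j)\quad(1\le j<J),
\qquad
\boldsymbol r_J=(\sin\sigma,0).
$$

Here $\boldsymbol r_1$ results from the exact line search along the maximizer $(\cos\varepsilon,\sin\varepsilon)$. The later residuals are attainable because at least two new neurons are available.

Each $\boldsymbol r_j$ is an orthogonal projection of $\boldsymbol r_0$ onto a line, so (O2) holds. For $1\le j<J$, the best line search from $\boldsymbol r_j$ within $K$ leaves a residual of norm

$$
\cos(\sigma+\theta_j)\cos(\theta_j+\varepsilon)\ge\cos(\sigma+\theta_{j+1})\ge|\boldsymbol r_{j+1}|,
$$

so (O3) holds as well. The loop ends after exactly $J$ passes, with loss $c$. Let all later calls of the optimizer return an exact fit.

The residuals of $\mathcal W_0,\mathcal W_1,\mathcal W_2,\dots$ are $(1,0),(\sin\sigma,0),0,\dots$, and all of them lie in $K$. Each is thus removed exactly by some $G_{k,\ell}\in\mathcal R(\chi^\star)$. By (2.1), such a network satisfies Assumption 3.1 with $L=1$. ∎

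The outputs of Step (1) in this run are also stationary under scaling, as [4] requires. Since $J$ is arbitrary, the printed hypothesis cannot imply any bound of the form (3.4).
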